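# Separating Steiner partition inequalities in planar graphs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Martin, and Weismantel showed that the Steiner partition inequalities can be separated in polynomial time if the graph is planar and all terminals lie on its outer face. We give a short proof of this theorem, including its time bound. A new node is joined to the terminals by edges of weight one. The separation problem then becomes an ordinary Steiner tree problem in the ordinary dual graph, with all terminals on one face, and the classical recursion for that problem applies unchanged. The algorithm finds a most violated inequality and needs no connectivity assumption.

**Key words.** dual graph, dynamic programming, multicuts, planar graph, separation, Steiner tree

**AMS subject classifications.** 90C27, 05C10

## 1. Introduction

Let $G=(V,E)$ be a graph and $T\subseteq V$ a set of $z\ge 2$ *terminals*. An edge set is a *Steiner tree for $T$* if it contains a path between any two terminals; it need not be acyclic. A *Steiner partition* is a partition $P$ of $V$ in which every class contains a terminal. We write $|P|$ for the number of classes and $\delta(P)$ for the set of edges joining different classes. The incidence vector of every Steiner tree satisfies the *Steiner partition inequality*

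$$x(\delta(P))\ \ge\ |P|-1 .$$

We allow $|P|=1$, which gives the harmless inequality $0\ge0$.

Separating these inequalities is $\mathcal{NP}$-hard in general [GMS92]. Grötschel, Martin, and Weismantel [GMW96, Theorem 3.5] proved that it takes polynomial time if $G$ is planar and $T$ lies on the outer face, as is the case in switchbox routing. (See also the earlier note [M90], which we have not seen.) Their proof starts from the characterization in [GM90] of the facet-defining partitions and from a reduction to 2-node connected graphs. It puts the relevant partitions in bijection with certain degree-constrained trees in a modified dual graph. These trees span varying sets of terminals, so the Steiner tree recursion has to be adapted to choose the terminals as well. The adapted recursion is verified by an induction with several cases, over trees subject to an additional embedding condition.

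The subject of this paper is a proof that avoids these steps. We join a new node to all terminals by edges of weight one and let these edges account for the term $|P|$. The terminal set in the dual graph is then fixed, and *every* Steiner tree for it is admissible. We have not found this reduction in the literature.

The other ingredients are known. The connection between multiway cuts and edge sets meeting all cycles through one node is familiar from subset feedback problems [ENSZ00]. Chen and Wu [CW04] expressed minimum multiway cuts with terminals on one face as Steiner trees in a modified dual graph, and Lemma 3.3 is a version of their correspondence. The recursion is that of Dreyfus and Wagner [DW71], restricted to intervals as by Erickson, Monma, and Veinott [EMV87], and Lemma 3.4 follows the argument of the latter. We prove both lemmas in full, using only cycle–cut duality and the Jordan curve theorem. The alternating cycle inequalities, which are also studied in [GMW96], are not considered here.

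## 2. Notation and some basic facts

Graphs are finite and undirected and may have loops and parallel edges. A planar graph is given together with an embedding. Paths and cycles are regarded as edge sets, and $w(F):=\sum_{e\in F}w_e$. A *cut* is the set of edges with exactly one end in some given node set, and a *bond* is a minimal nonempty cut. Every cut is a disjoint union of bonds.

We identify each edge of a connected plane graph with the corresponding edge of its dual. The following is classical; see [D17, §4.6].

> *The cycles of a connected plane graph are exactly the bonds of its dual, and its bonds are exactly the cycles of its dual.*

Running times count additions and comparisons of weights as single steps.

## 3. Separation via a Steiner tree in the dual graph

We solve the following optimization version of the separation problem.

**Problem 3.1.** *Given a planar graph $G=(V,E)$, a set $T$ of $z\ge2$ terminals on its outer face, and $y\in\mathbb R^E$ with $y\ge0$, find a Steiner partition $P$ that minimizes $y(\delta(P))-|P|$.*

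If the minimum is at least $-1$, then $y$ satisfies all Steiner partition inequalities. Otherwise $P$ gives a most violated one.

We may assume that $G$ is connected. If it is not, draw the components side by side and link them by bridges of weight zero. This keeps $T$ on the outer face and changes neither the values $y(\delta(P))$ nor the number of bounded faces.

Place a new node $r$ in the outer face and join it, without crossings, to each terminal. We call the $z$ new edges *spokes* and the resulting plane graph $G^+$. Set $w_e:=1$ for each spoke $e$ and $w_e:=y_e$ for $e\in E$. An edge set of $G^+$ is *blocking* if it meets every cycle through $r$.

**Lemma 3.2.**

1. *For every Steiner partition $P$ there is a blocking set of weight $y(\delta(P))+z-|P|$.*
2. *From a blocking set $F$ one obtains in linear time a Steiner partition $P$ with $y(\delta(P))+z-|P|\le w(F)$.*

*Proof.* For the first statement, select one spoke into each class of $P$. Let $F$ consist of $\delta(P)$ and the other $z-|P|$ spokes. A cycle through $r$ either uses a spoke in $F$ or visits two different classes, and in the latter case it meets $\delta(P)$. So $F$ is blocking.

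For the second, take as classes of $P$ the components of $(V,E\setminus F)$ that contain terminals, and add all remaining nodes to one of these classes. Then $\delta(P)\subseteq F$. Two spokes outside $F$ cannot end in the same component, since they would close a cycle through $r$ that avoids $F$. Hence $F$ also contains at least $z-|P|$ spokes. □

It therefore suffices to find a blocking set of minimum weight. Let $H$ be the dual of $G^+$. Since $G$ is connected, the spokes form a bond of $G^+$, and hence a cycle $C$ of $H$. This cycle bounds the face of $H$ that contains $r$. Let $d_0,d_1,\dots,d_{z-1}$ be its nodes in cyclic order, and set $D:=\{d_0,\dots,d_{z-1}\}$.

**Lemma 3.3.** *An edge set $F$ is blocking in $G^+$ if and only if it is a Steiner tree for $D$ in $H$.*

*Proof.* For a spoke $e$, the following statements are equivalent:

- (a) every cycle of $G^+$ that contains $e$ meets $F$;
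- (b) every cut of $H$ that contains $e$ meets $F$;
- (c) the ends of $e$ in $H$ are joined by a path in $F$.

Indeed, (a) and (b) are equivalent by duality, because cuts are unions of bonds. A path between the ends of $e$ meets every cut containing $e$, so (c) implies (b). If (c) fails, the nodes reachable in $F$ from one end of $e$ induce a cut that contradicts (b).

Now $F$ is blocking exactly when (a) holds for all spokes. As the spokes form a cycle with node set $D$, the set $F$ connects $D$ exactly when (c) holds for all spokes. □

It remains to compute a minimum Steiner tree for $D$. An *interval* is a nonempty set of consecutive integers in $Z:=\{1,\dots,z-1\}$. Let $\operatorname{dist}$ denote distance in $H$ with respect to $w$. For intervals $I$ and nodes $v$ of $H$, define

$$
\begin{aligned}
f(\{i\},v)&:=\operatorname{dist}(d_i,v),\\
f(I,v)&:=\min_{u,\,I',\,I''}\ \bigl(f(I',u)+f(I'',u)+\operatorname{dist}(u,v)\bigr)\qquad\text{if }|I|\ge2,
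\end{aligned}
\tag{3.1}
$$

where $u$ ranges over the nodes of $H$ and $I',I''$ over the partitions of $I$ into two intervals. Tracing back the minima and uniting the shortest paths used gives an edge set $S(I,v)$. By induction on $|I|$, this set connects $v$ to all $d_i$ with $i\in I$ and has weight at most $f(I,v)$.

The triangle inequality gives

$$f(I,v)\le f(I,u)+\operatorname{dist}(u,v).\tag{3.2}$$

If an interval $I$ is partitioned into intervals $I_1,\dots,I_k$, then repeatedly choosing $u=v$ in (3.1) gives

$$f(I,v)\le f(I_1,v)+\dots+f(I_k,v).\tag{3.3}$$

**Lemma 3.4.** *The set $S(Z,d_0)$ is a Steiner tree for $D$ in $H$ of minimum weight.*

*Proof.* It suffices to show that $f(Z,d_0)\le w(B)$ for every Steiner tree $B$ for $D$. Since $w\ge0$, we may assume that $B$ is a tree all of whose leaves lie in $D$. Root $B$ at $d_0$. For a node $v$ of $B$, let $B_v$ be the subtree formed by $v$ and its descendants. Let $I_v$ be the set of all $i\in Z$ such that $d_i$ is a node of $B_v$. This set is nonempty, and $I_{d_0}=Z$.

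Each $I_v$ is an interval. Otherwise $v\ne d_0$, and there are $a<b<c$ with $a,c\in I_v$ and $b\notin I_v$. The path in $B$ from $d_a$ to $d_c$ lies in $B_v$, while the path from $d_0$ to $d_b$ contains no node of $B_v$. Close the first path by an arc through the face bounded by $C$. Since $d_0,d_a,d_b,d_c$ occur on $C$ in this order, the resulting Jordan curve separates $d_0$ from $d_b$. But the second path joins them without meeting the curve, a contradiction.

We now prove $f(I_v,v)\le w(B_v)$ by induction from the leaves. The interval $I_v$ is partitioned by the intervals $I_u$ of the children $u$ of $v$, together with $\{i\}$ if $v=d_i$ for some $i\in Z$. Since $f(\{i\},d_i)=0$, we obtain from (3.3), (3.2), and the induction hypothesis that

$$f(I_v,v)\ \le\ \sum_u f(I_u,v)\ \le\ \sum_u\bigl(f(I_u,u)+w_{uv}\bigr)\ \le\ \sum_u\bigl(w(B_u)+w_{uv}\bigr)\ =\ w(B_v).$$

Here $w_{uv}$ is the weight of the edge of $B$ between $u$ and $v$, and the sums are empty if $v$ has no children. Taking $v=d_0$ finishes the proof. □

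The three lemmas yield the following algorithm.

**Algorithm 3.5** (Most violated Steiner partition inequality).

*Input:* An instance $G,T,y$ of Problem 3.1.

*Output:* A most violated Steiner partition inequality, or the statement that none is violated.

1. Construct $G^+$ and its dual $H$.
2. Evaluate (3.1) in order of increasing $|I|$, and set $F:=S(Z,d_0)$.
3. Obtain a Steiner partition $P$ from $F$ as in Lemma 3.2.
4. If $y(\delta(P))<|P|-1$, return the inequality of $P$. Otherwise report that none is violated.

**Theorem 3.6.** *Let $G=(V,E)$ be a planar graph with $z\ge2$ terminals, all on the outer face, and let $y\ge0$. Let $n$ be $z$ plus the number of bounded faces of $G$. Then Algorithm 3.5 solves Problem 3.1, and hence the separation problem for the Steiner partition inequalities, in time*

$$O\bigl(|V|+|E|+nz^2(z+\log n)\bigr).$$

*In particular, the time is $O(|V|+|E|+n^2z^2)$.*

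*Proof.* By Lemmas 3.3 and 3.4, $F$ is a blocking set of minimum weight. By Lemma 3.2, every Steiner partition $Q$ therefore satisfies

$$y(\delta(P))+z-|P|\ \le\ w(F)\ \le\ y(\delta(Q))+z-|Q| .$$

So $P$ is optimal.

Steps 1, 3, and 4 take linear time. By Euler's formula, $G^+$ has $z-1$ more faces than $G$, so $H$ has $n$ nodes. For step 2, discard the loops of $H$ and all but a cheapest edge in each parallel class. This takes linear time, preserves distances, and leaves $O(n)$ edges by planarity.

For an interval $I$ with $|I|\ge2$, the numbers

$$g(u):=\min_{I',I''}\bigl(f(I',u)+f(I'',u)\bigr)$$

are computed for all $u$ in time $O(nz)$. One run of Dijkstra's algorithm with initial labels $g$ then gives $f(I,v)=\min_u(g(u)+\operatorname{dist}(u,v))$ for all $v$ in time $O(n\log n)$. For $I=\{i\}$, one run from $d_i$ suffices. There are fewer than $z^2$ intervals, and tracing back $F$ involves $2z-3$ paths with fewer than $n$ edges each. This proves the first bound, and the second follows from $z\le n$. □

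The bound in [GMW96, Theorem 3.5] is $O(|V_D|^2|T|^2+\gamma)$. There $(V_D,E)$ is the dual of the 2-node connected graph $G$ with its outer node split into $z$ nodes, and $\gamma$ is the time for computing all shortest paths in it. Thus $|V_D|=n$ and $|V|\le|E|=O(\gamma)$, so Theorem 3.6 contains that result. Every finite number that we compute is a sum of $O(nz)$ edge weights. For rational $y$ the algorithm is therefore also polynomial in the encoding length.

Finally, the proof uses the weight of the spokes only in Lemma 3.2. If the spokes are given any common weight $\lambda\ge0$, then steps 1–3 minimize $y(\delta(P))-\lambda|P|$ over all Steiner partitions, for the same graphs and in the same time.

## References

[CW04] D. Z. Chen and X. Wu, *Efficient algorithms for $k$-terminal cuts on planar graphs*, Algorithmica, 38 (2004), pp. 299–316.

[D17] R. Diestel, *Graph Theory*, 5th ed., Springer, Berlin, 2017.

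[DW71] S. E. Dreyfus and R. A. Wagner, *The Steiner problem in graphs*, Networks, 1 (1971), pp. 195–207.

[EMV87] R. E. Erickson, C. L. Monma, and A. F. Veinott, *Send-and-split method for minimum-concave-cost network flows*, Math. Oper. Res., 12 (1987), pp. 634–664.

[ENSZ00] G. Even, J. Naor, B. Schieber, and L. Zosin, *Approximating minimum subset feedback sets in undirected graphs with applications*, SIAM J. Discrete Math., 13 (2000), pp. 255–267.

[GM90] M. Grötschel and C. L. Monma, *Integer polyhedra associated with certain network design problems with connectivity constraints*, SIAM J. Discrete Math., 3 (1990), pp. 502–523.

[GMS92] M. Grötschel, C. L. Monma, and M. Stoer, *Computational results with a cutting plane algorithm for designing communication networks with low-connectivity constraints*, Oper. Res., 40 (1992), pp. 309–330.

[GMW96] M. Grötschel, A. Martin, and R. Weismantel, *Packing Steiner trees: Separation algorithms*, SIAM J. Discrete Math., 9 (1996), pp. 233–257.

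[M90] A. Martin, *A polynomially solvable case of the separation problem for the Steiner partition inequalities*, Methods of Operations Research, 62 (1990), pp. 277–284.
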